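\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Change Point Detection for Chaotic Time-Evolving Data:\\ Polynomial Rates at Every Level of Measurement Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies changes in the mechanism of a deterministic system, when the mechanism is an unknown smooth map and one trajectory is recorded with Gaussian measurement noise. Regressing each observation on the previous one is then an errors-in-variables problem, whose classical rates are logarithmic. For chaotic systems the noise cannot be filtered out either. We show that for uniformly hyperbolic systems the mechanism can nevertheless be learned, and its change points counted and located, at polynomial rates. This holds for every noise level $\sigma$ and without any ergodicity assumption on the trajectory. The window length needed for a change of size $\kappa$ is $\kappa^{-\Theta(\log(2+\sigma))}$, as a minimax lower bound confirms. Without hyperbolicity it is at least exponential in a power of $1/\kappa$. The main tool is a new approximation theorem: the prediction error of a hyperbolic map is equivalent to a polynomial in logarithmically many consecutive states, whose degree in each state stays bounded as the accuracy increases.
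\end{abstract}

\section{Introduction}
Offline change point detection is a classical subject in statistics and signal processing \cite{TOV}. Most nonparametric methods look for a change in the distribution of the data. Geng and Michailidis \cite{GM} look for a change in the \emph{mechanism} by which the data evolve. They train a neural network on one window and monitor its prediction error on the next. Their guarantees concern regression with exactly observed inputs, and later work on monitoring with neural networks also builds on nonparametric regression \cite{BKL}. One of their experiments, however, uses a deterministic population model. When such a system is measured, the noise enters the inputs of the regression as well as its outputs. How long must the windows be in that case?

Two known results suggest that they must be exponentially long. First, in nonparametric regression with Gaussian errors in the inputs, the optimal rates are powers of $1/\log n$ \cite{FT}. Second, the inputs cannot be cleaned beforehand. Lalley \cite{Lalley} and Lalley and Nobel \cite{LN} showed that the trajectory of a hyperbolic system can be recovered under small bounded noise, but not under Gaussian noise once the system has homoclinic pairs.

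The positive results are of a different kind; see the survey \cite{MMP}. Maximum likelihood is consistent for certain parametrized hyperbolic systems \cite{MMNP}. Fitting whole trajectories works for families of zero entropy \cite{MN}, which excludes chaos. Consistent forecasting is studied in \cite{SA}. For change points, \cite{ZY} treats the parameters of differential equations, and \cite{PMR} detects switches between chaotic systems numerically. To our knowledge, no polynomial rate was known for learning a nonparametric class of chaotic maps under Gaussian measurement noise, or for detecting changes in it.

The contributions of this paper are as follows.
\begin{enumerate}
\renewcommand{\labelenumi}{\Roman{enumi}.}
\item The prediction error of a smooth hyperbolic map can be replaced by a polynomial of bounded degree in each of many consecutive states (Theorem \ref{thm:poly}). Noise can be removed from such a polynomial at polynomial cost.
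\item A two-step algorithm based on this fact finds the number and locations of the change points, and learns the mechanism, with windows polynomial in $1/\kappa$ (Theorem \ref{thm:upper}).
\item The optimal exponent of $1/\kappa$ is of order $\log(2+\sigma)$ (Theorem \ref{thm:lower}). Thus the noise level affects the exponent of the rate, and not only its constant.
\item A criterion must involve of order $\log(1/\kappa)$ lags to carry a polynomially large signal (Theorem \ref{thm:lags}). Without hyperbolicity no procedure has a polynomial rate (Theorem \ref{thm:nonhyp}).
\end{enumerate}

Several ingredients are borrowed. The correction of a loss by imaginary noise is due to Stefanski \cite{Stef}. The fact that a coarse itinerary determines the state underlies \cite{Lalley,LN}. We also use McShane's extension formula \cite{McS}, an operator version of Dobrushin's induction for polymer models \cite{Dob}, and the Gilbert bound for convolutional codes \cite{JZ}. Polynomial rates with a noise-dependent exponent also occur in population recovery \cite{MS}.

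Section \ref{sec:problem} gives the model and the criterion, and Section \ref{sec:alg} the algorithm. The results are stated in Section \ref{sec:theory}, discussed in Section \ref{sec:disc} and proved in Section \ref{sec:proof}.

\section{Problem Formulation}\label{sec:problem}
Let $Q=[-1,1]^d$ and let $M\subset Q$ be a known nonempty compact set, possibly $Q$ itself. Hidden states $x_1,\dots,x_{T+1}\in M$ and observations $Y_1,\dots,Y_{T+1}$ satisfy
\begin{equation}\label{eq:model}
x_{t+1}=f_j(x_t)\quad(\tau_{j-1}<t\le\tau_j),\qquad Y_t=x_t+\sigma\epsilon_t .
\end{equation}
Here $0=\tau_0<\dots<\tau_{N+1}=T$, the $\epsilon_t$ are independent $N(0,I_d)$, and $\sigma>0$ is known. The maps $f_j:Q\to\R^d$ belong to a known class $\cF$. The maps, the initial state, the number $N$ and the change points are unknown. For indices outside the record we set $x_t=x_\circ$, a fixed point in the set $M$.

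For a map $g$, a sequence $x\in M^\Z$ and a finite interval $I\subset\Z$, define the defects and the noise-free loss by
\[
e_t(x)=|x_{t+1}-g(x_t)|,\qquad \cL_I(g)=\frac1{|I|}\sum_{t\in I}e_t(x)^2 ,
\]
where $|\cdot|$ is the Euclidean norm.

\textbf{Criterion function:} Theorem \ref{thm:poly} associates with $g\in\cF$ and a memory length $m$ a polynomial map $R^g(x_{-m},\dots,x_m)\in\R^d$, which takes the place of $x_1-g(x_0)$. Let $p^g$ be the sum of the squares of its coordinates, and put
\begin{equation}\label{eq:corr}
\hat\ell_t(g)=\E_Z\,p^g(Y_{t-m}+\mathrm{i}\sigma Z_{-m},\dots,Y_{t+m}+\mathrm{i}\sigma Z_m),
\end{equation}
where the $Z_j$ are independent $N(0,I_d)$ and $\mathrm i^2=-1$. Arguments with an index outside the record are frozen at $x_\circ$. For a window size $n$ let $I(t)=(t-n,t+n]$. The criterion is
\begin{equation}\label{eq:crit}
E(t)=\min_{g\in\mathcal G}\hat\cL_{I(t)}(g),\qquad
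\hat\cL_I(g)=\frac1{|I|}\sum_{s\in I}[\hat\ell_s(g)]_\Lambda .
\end{equation}
Here $\mathcal G$ is a finite subset of $\cF$, and $[\,\cdot\,]_\Lambda$ denotes clipping to $[-\Lambda,\Lambda]$.

\section{Detection Algorithm}\label{sec:alg}
\textbf{Notation and assumptions:} For $F:Q\to\R$ write $\|F\|=\sup|F|+\mathrm{Lip}(F)$. Unless stated otherwise, constants depend only on $d$ and on the numbers $\beta,L,A,\theta,\delta$ below. In particular they do not depend on $\sigma$. The values of $c,C>0$ may change from line to line.

\begin{assumption}\label{as:smooth}
For some $\beta>1$, every $g\in\cF$ has $\beta$-H\"older norm at most $L$.
\end{assumption}

\begin{assumption}\label{as:hyp}
There are $A\ge1$ and $\theta,\delta\in(0,1)$ with the following property. If $g\in\cF$, $m\ge0$, and $x,x'\in M^\Z$ satisfy $|x_t-x_t'|\le\delta$ for $|t|\le m$, then
\begin{equation}\label{eq:hyp}
|x_0-x_0'|\le A\{\theta^m+D(x)+D(x')\},\qquad D(x)=\sum_{t\in\Z}\theta^{|t|}e_t(x).
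\end{equation}
\end{assumption}
This is the only consequence of uniform hyperbolicity that we use: two approximate orbits that stay near each other for a long time are very close in the middle. Section \ref{sec:hypsets} verifies it for hyperbolic sets. These include expanding maps, Anosov diffeomorphisms, horseshoes and Axiom A attractors, whose position need not be known.

\begin{assumption}\label{as:signal}
The change points $\tau_1,\dots,\tau_N$ lie in $[n,T-n]$ and are at least $2n$ apart. For a given $\kappa\in(0,1/2]$ and all $1\le j\le N$,
\[
\inf_{g\in\cF}\cL_{I(\tau_j)}(g)\ge\kappa^2 .
\]
\end{assumption}
So no single mechanism fits both sides of a change, even without noise. Some such condition is needed, since the trajectory could otherwise avoid the places where the mechanisms differ.

When the two sides explore a common region, this is the usual $L^2$ condition. Let $\mu_-,\mu_+$ be the empirical laws of $x_t$ on the two halves of $I(\tau_j)$. Suppose that a finite measure $\nu$ satisfies $\int F\,d\mu_\pm\ge\int F\,d\nu-\varepsilon\|F\|$ for all Lipschitz $F\ge0$. Taking $F=|f_j-g|^2$ and $F=|f_{j+1}-g|^2$ gives, under Assumption \ref{as:smooth} alone,
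\begin{equation}\label{eq:overlap}
\inf_{g\in\cF}\cL_{I(\tau_j)}(g)\ge\frac14\int|f_{j+1}-f_j|^2d\nu-C\varepsilon .
\end{equation}

\subsection{Single change point}
To test for a change at time $t$, we reject when $E(t)\ge\kappa^2/10$. Unlike \cite{GM}, we fit one map to both halves of the window. An arbitrary trajectory may enter a new region in the second half, and a map trained on the first half would then predict badly without any change.

\subsection{Multiple change points}
The first step computes the criterion at every time, and the second step scans it.
\begin{algorithm}[H]
\caption{Detection with the corrected loss}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute $E(t)$ from \eqref{eq:crit} for $n\le t\le T-n$. Set $t=n$ and $\hat N=0$.
\WHILE{$t\le T-n$}
\IF{$E(t)\ge\kappa^2/10$}
\STATE $\hat N\leftarrow\hat N+1$, \ $\hat\tau_{\hat N}\leftarrow t$, \ $t\leftarrow t+2n$
\ELSE
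\STATE $t\leftarrow t+1$
\ENDIF
\ENDWHILE
\STATE \textbf{Output} $\hat\tau_1,\dots,\hat\tau_{\hat N}$.
\end{algorithmic}
\end{algorithm}

\subsection{Selection of the window size and tuning parameters}\label{sec:tuning}
Put $\vartheta=\theta^{1/8}$, and let $m$ be the smallest integer with $\vartheta^m\le\kappa/40$. Let $\mathcal G\subset\cF$ be a smallest $\kappa/20$-net in the supremum norm, and let $H=\log|\mathcal G|$. Assumption \ref{as:smooth} gives $H\le C\kappa^{-d/\beta}$. For sufficiently large constants $b,C_1,C_2$ take
\begin{equation}\label{eq:window}
V=C_1\kappa^{-b\log(1+\sigma)},\quad \Lambda=\frac{40V}{\kappa^2},\quad
n\ge\frac{C_2V\log(1/\kappa)}{\kappa^{4}}\,(H+\log T).
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}
Approximating $g(x_0)$ within $\kappa$ by a polynomial in $x_0$ requires a degree of order $\kappa^{-1/\beta}$. Removing Gaussian noise from such a polynomial inflates the variance exponentially. The first result trades degree for memory.

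\begin{theorem}\label{thm:poly}
Under Assumptions \ref{as:smooth} and \ref{as:hyp} there are constants $k,C$ such that the following holds. For every $g\in\cF$ and $m\ge1$ there is a polynomial map $R^g:(\R^d)^{2m+1}\to\R^d$, of degree at most $k$ in each scalar variable and bounded by $C$ on $Q^{2m+1}$, such that for all $x\in M^\Z$ and all finite intervals $I$,
\[
\bigg|\Big(\frac1{|I|}\sum_{t\in I}|R^g(x_{t-m},\dots,x_{t+m})|^2\Big)^{1/2}-\cL_I(g)^{1/2}\bigg|
\le\frac12\cL_I(g)^{1/2}+\vartheta^m+\frac C{|I|^{1/2}} .
\]
\end{theorem}
The degree $k$ does not depend on $m$. Each additional lag therefore multiplies the variance by a constant and divides the approximation error by a constant, which yields polynomial rates.

\begin{theorem}\label{thm:upper}
Consider model \eqref{eq:model} under Assumptions \ref{as:smooth}--\ref{as:signal}, with $T\ge 2n$ and the choices of Section \ref{sec:tuning}. With probability at least $1-1/T$:
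\begin{enumerate}
\item[(i)] Algorithm \ref{alg:main} gives $\hat N=N$ and $|\hat\tau_j-\tau_j|<n$ for all $j$;
\item[(ii)] whenever $I(t)\subset(\tau_{j-1},\tau_j]$, every minimizer $\hat g$ in \eqref{eq:crit} satisfies
\[
\frac1{2n}\sum_{s\in I(t)}|\hat g(x_s)-f_j(x_s)|^2<\kappa^2 .
\]
\end{enumerate}
\end{theorem}
Up to logarithms, the mechanism is learned and its changes are detected at the rate
\[
\kappa=n^{-1/(4+d/\beta+b\log(1+\sigma))}.
\]
No stationarity or mixing is assumed, and the change may be arbitrarily small compared with the noise.

For lower bounds take $T=2n$, and test $N=0$ against a single change at $\tau_1=n$ that satisfies Assumption \ref{as:signal}. Let $n^*(\kappa,\sigma)$ be the smallest $n_0$ such that, for every $n\ge n_0$, some test has worst-case errors of the two types summing to at most $1/4$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $M=Q$. Let $\cF$ consist of all maps satisfying Assumptions \ref{as:smooth} and \ref{as:hyp}, where $\theta\ge1/2$ and $L,A,1/\delta$ are large enough in terms of $\beta$ and $d$. There is $c>0$ such that for every $\sigma>0$, as $\kappa\to0$,
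\[
\max\{4,\;c\log(1+\sigma)\}-o(1)\le\frac{\log n^*(\kappa,\sigma)}{\log(1/\kappa)}\le4+\frac d\beta+b\log(1+\sigma)+o(1).
\]
\end{theorem}
The optimal exponent is thus of order $\log(2+\sigma)$, uniformly in $\sigma$. In the construction for large $\sigma$, the data are asymptotically uninformative about the position of the change as well as its presence.

The memory $m\asymp\log(1/\kappa)$ also has the right order.

\begin{theorem}\label{thm:lags}
In the setting of Theorem \ref{thm:lower}, fix $\sigma>0$ and let $\kappa$ be small enough. There are $g_+,g_-\in\cF$ with a common invariant probability measure $\nu$, and with $|g_+-g_-|=4\kappa$ $\nu$-almost everywhere, such that the following holds. If $x_1\sim\nu$ and $q\le c\log(1/\kappa)$, then the laws of $(Y_1,\dots,Y_q)$ under $g_+$ and $g_-$ are within $\exp\{-c\log^2(1/\kappa)\}$ in total variation.
\end{theorem}
Consider any fixed predictor with fewer than $q$ lags, for instance a feed-forward network, and any bounded loss. Its expected test errors under the two mechanisms differ by less than every power of $\kappa$.

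Finally, determinism and smoothness alone do not give polynomial rates.

\begin{theorem}\label{thm:nonhyp}
Let $d\ge3$ and $M=Q$. Let $\cF$ consist of all maps satisfying Assumption \ref{as:smooth}, with $L$ large enough. For every $\sigma>0$ and all sufficiently small $\kappa$,
\[
n^*(\kappa,\sigma)\ge\exp\{c\,\kappa^{-2/(2\beta+1)}\}.
\]
\end{theorem}

\subsection{Remarks}
Beyond the two assumptions, the class enters Theorem \ref{thm:upper} only through $H$. One may therefore restrict it to compositional maps or to networks with smooth activations. The lower bound $4$ is proved with two fixed maps. For a subclass that contains them and has $H=O(\log(1/\kappa))$, the optimal exponent therefore tends to exactly $4$ as $\sigma\to0$.

There is no conflict with \cite{Lalley,LN}, because the algorithm never estimates an individual state. It only estimates time averages of polynomials of the states.

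\section{Conclusion and Discussion}\label{sec:disc}
A hyperbolic system carries the fine details of its present state to a visible scale at other times. We have shown that this suffices to turn the logarithmic rates of Gaussian deconvolution into polynomial ones, and we have determined the order of the exponent in the noise level.

The exponent is matched only up to a factor that depends on the class, and our constant $b$ is large. Its exact value remains open. The algorithm searches a net and is not computationally efficient, and we report no experiments. We also assume that $\sigma$ is known. Systems with a neutral direction, such as sampled Lotka--Volterra oscillations, do not satisfy Assumption \ref{as:hyp}. By Theorem \ref{thm:nonhyp}, an extension to them must use more than smoothness.

\section{Proof}\label{sec:proof}
\subsection{Proof of Theorem \ref{thm:poly}}
We round each state at random, using Bernstein polynomials of fixed degree. The rounding is accurate except for rare large errors. Without these errors the rounded sequence would determine the state. We then show that the effect of the errors can be inverted.

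Fix $g\in\cF$. For an integer $k_0$ let $\cA=\{-1,-1+2/k_0,\dots,1\}^d$. For $x\in Q$, let $P(x,\cdot)$ be the law on $\cA$ of the average of $k_0$ independent sign vectors, each with independent coordinates and mean $x$. Then $P(\cdot,y)$ is a polynomial of degree $k_0$ in each variable.

\begin{lemma}\label{lem:round}
For every $\eta_1>0$ and all large $k_0$ there is a probability kernel $W$ from $Q$ to $\cA$, with $W(x,y)=0$ for $|x-y|>\delta/2$, such that $B=P-W$ satisfies $\sum_y\|B(\cdot,y)\|\le\eta_1$.
\end{lemma}
\emph{Proof.} Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to $0$ for $|v|\le\delta/4$ and to $1$ for $|v|\ge\delta/2$. Put $P'(x,y)=\chi(x-y)P(x,y)$ and $\bar P=\sum_yP'(\cdot,y)$. The derivative of a Bernstein basis polynomial is $k_0/2$ times a difference of two adjacent basis polynomials of degree $k_0-1$. Hence $\|P(\cdot,y)\|\le Ck_0$, and Hoeffding's inequality gives $\|P'(\cdot,y)\|\le Ck_0e^{-ck_0}$. Take $W=(P-P')/(1-\bar P)$. Then $B=(P'-\bar PP)/(1-\bar P)$, and the claim follows from $|\cA|=(k_0+1)^d$. \eop

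\medskip
Say that $w\in\cA^\Z$ \emph{codes} $x\in M^\Z$ if $|w_t-x_t|\le\delta/2$ for all $t$. Call a function on $\cA^\Z$ \emph{$j$-local} if it depends only on $w_{-j},\dots,w_j$.

\begin{lemma}\label{lem:decode}
For every Lipschitz $F:Q\to\R$ there is $\tilde F=\sum_{j\ge0}\tilde F_j$, with $\tilde F_j$ $j$-local and $|\tilde F_j|\le C\|F\|\theta^j$, such that
\[
|\tilde F(w)-F(x_0)|\le A\|F\|D(x)\quad\text{whenever $w$ codes $x$.}
\]
The constant $C$ does not depend on $k_0$.
\end{lemma}
\emph{Proof.} Assume $\|F\|=1$. Define the metric $\rho(w,w')=\theta^{\min\{|t|:\,w_t\ne w_t'\}}$ and put $A'=\max(2,A/\theta)$. If $w$ codes $x$ and $w'$ codes $x'$, then \eqref{eq:hyp} gives
\begin{equation}\label{eq:pair}
|F(x_0)-F(x_0')|\le A'\rho(w,w')+AD(x)+AD(x').
\end{equation}
For arbitrary $w\in\cA^\Z$ define
\[
\tilde F(w)=\inf\{F(x_0')+A'\rho(w,w')+AD(x'):\ x'\in M^\Z,\ w'\text{ codes }x'\}.
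\]
This function is $A'$-Lipschitz for $\rho$, and it is bounded by $C$ because $D\le C$. Let $w$ code $x$. The choice $(x',w')=(x,w)$ gives $\tilde F(w)\le F(x_0)+AD(x)$, and \eqref{eq:pair} gives $\tilde F(w)\ge F(x_0)-AD(x)$. Finally let $w^{[j]}$ equal $w$ on $[-j,j]$ and a fixed letter elsewhere. Take $\tilde F_0(w)=\tilde F(w^{[0]})$ and $\tilde F_j(w)=\tilde F(w^{[j]})-\tilde F(w^{[j-1]})$. \eop

\medskip
The next lemma is the central step. A small perturbation of every letter is far from the identity on a long window, so a Neumann series does not invert it. Put $r=\theta^{-1/4}$ and $\omega=\theta^{-1/32}$.

\begin{lemma}\label{lem:invert}
There are $\eta,C>0$, depending only on $\theta$, with the following property. For $t\in\Z$ and $j\ge0$ let $b_{t,j}(w,y)$, $y\in\cA$, depend on $w$ only through $w_{t-j},\dots,w_{t+j}$, and suppose
\[
\sum_yb_{t,j}(w,y)=0,\qquad\sum_y|b_{t,j}(w,y)|\le\eta\theta^j .
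\]
Put $K_t(w,y)=\one\{y=w_t\}+\sum_jb_{t,j}(w,y)$, and for $l$-local $G$ put
\[
(\sK G)(w)=\sum_{y_{-l},\dots,y_l}G(y)\prod_{|t|\le l}K_t(w,y_t).
\]
Then $\sum_y|K_t(w,y)|\le\omega$. Moreover, given $j$-local functions $F_j$ with $|F_j|\le\theta^j$, there are $l$-local functions $G_l$ such that
\[
\omega^{2l+1}\sup|G_l|\le C\vartheta^l,\qquad\sum_{l\ge0}\sK G_l=\sum_{j\ge0}F_j .
\]
\end{lemma}
\emph{Proof.} \emph{Step 1: a formal solution.} For complex $|z|\le r$, define $K_t^z$ and $\sK^z$ by replacing $b_{t,j}$ with $z^{j+1}b_{t,j}$. Put $\eta'=\eta r^2/(1-r^3\theta)$. For small $\eta$ we have $\sum_y|K_t^z|\le1+\eta'\le\omega$. Since $\sum_yK^z_t=1$, sites on which $G$ does not depend have no effect on $\sK^zG$.

Expand $\sK^z=\mathrm{Id}+\sum_{i\ge1}z^i\sK_i$. If $G$ is $l$-local, then $\sK_iG$ involves only those $b_{t,j}$ with $|t|\le l$ and $j<i$, so it is $(l+i)$-local. Hence the recursion
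\begin{equation}\label{eq:rec}
G_l=F_l-\sum_{i=1}^l\sK_iG_{l-i}
\end{equation}
defines $l$-local functions.

Fix $l$ and let $I=[-l,l]$. Delete every $b_{t,j}$ with $[t-j,t+j]\not\subset I$. This gives an operator $\sK_I^z$ on functions on $\cA^I$, which is a polynomial in $z$. The deletion does not affect \eqref{eq:rec} up to index $l$. So $G_l$ is the $l$th Taylor coefficient at $z=0$ of
\begin{equation}\label{eq:gen}
(\sK_I^z)^{-1}\sum_{j\le l}z^jF_j .
\end{equation}

\emph{Step 2: decomposition into disjoint intervals.} Expand the product that defines $\sK_I^z$. A term is specified by a set $U\subset I$ and radii $(j_t)_{t\in U}$. Its kernel is
\[
\prod_{t\in U}z^{j_t+1}b_{t,j_t}(w,y_t)\prod_{t\in I\setminus U}\one\{y_t=w_t\}.
\]
Group the intervals $[t-j_t,t+j_t]$ into connected components under intersection. The unions of the components are disjoint intervals, and the kernel is a tensor product over them. Let $\Gamma_J$ be the sum of all terms that have a single component with union $J$. It acts only on the coordinates in $J$. Operators on disjoint intervals commute, and
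\begin{equation}\label{eq:polymer}
\sK_I^z=\sum_{\{J_1,\dots,J_s\}\ \text{disjoint}}\Gamma_{J_1}\cdots\Gamma_{J_s},
\end{equation}
where the empty family contributes $\mathrm{Id}$.

Let $\|\cdot\|_{\rm op}$ be the operator norm for the supremum norm, that is, the largest absolute row sum. Each term of $\Gamma_J$ has $\sum_{t\in U}(2j_t+1)\ge|J|$. Therefore
\begin{equation}\label{eq:gamma}
r^{|J|}\|\Gamma_J\|_{\rm op}\le\sum_{\emptyset\ne U\subset J}\ \prod_{t\in U}\ \sum_{j\ge0}r^{2j+1}r^{j+1}\eta\theta^j=(1+\eta')^{|J|}-1 .
\end{equation}

\emph{Step 3: inversion, one site at a time.} Let $Z_i$ be the sum \eqref{eq:polymer} restricted to the first $i$ sites of $I$, with $Z_0=\mathrm{Id}$. Let $J(i,s)$ consist of the last $s$ of these sites. Then
\[
Z_i=Z_{i-1}+\sum_{s=1}^i\Gamma_{J(i,s)}Z_{i-s}.
\]
We show by induction that $Z_i=\Xi_iZ_{i-1}$, where $\Xi_i$ is invertible and $\|\Xi_i^{-1}\|_{\rm op}\le\omega$. By the induction hypothesis, $Z_{i-s}=(\Xi_{i-1}\cdots\Xi_{i-s+1})^{-1}Z_{i-1}$. So we may take
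\[
\Xi_i=\mathrm{Id}+\sum_{s=1}^i\Gamma_{J(i,s)}(\Xi_{i-1}\cdots\Xi_{i-s+1})^{-1}.
\]
By \eqref{eq:gamma}, $\|\Xi_i-\mathrm{Id}\|_{\rm op}\le\sum_{s\ge1}(\omega/r)^s\{(1+\eta')^s-1\}$. Since $\omega<r$, this is at most $1-1/\omega$ when $\eta$ is small in terms of $\theta$. That closes the induction. Hence $\|(\sK_I^z)^{-1}\|_{\rm op}\le\omega^{2l+1}$ for all $|z|\le r$.

\emph{Step 4: convergence.} Cauchy's estimate for \eqref{eq:gen} gives $\sup|G_l|\le r^{-l}\omega^{2l+1}/(1-r\theta)$. As $\omega^4/r=\vartheta$, this is the stated bound. It also gives $|\sK^zG_l|\le C\vartheta^l$ for $|z|\le r$. So $\sum_lz^l\sK^zG_l(w)$ is analytic for $|z|<1/\vartheta$. By \eqref{eq:rec} its Taylor series is $\sum_jz^jF_j(w)$. Put $z=1$. \eop

\begin{lemma}\label{lem:jackson}
There is a constant $k_0$ such that for every Lipschitz $F:Q\to\R$ there are polynomials $p_l(x_{-l},\dots,x_l)$ of degree at most $k_0$ in each scalar variable, bounded by $C\|F\|\vartheta^l$ on $Q^{2l+1}$, with
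\[
\Big|\sum_{l\ge0}p_l(x)-F(x_0)\Big|\le C\|F\|\sum_{t\in\Z}\vartheta^{|t|}e_t(x)\qquad\text{for all }x\in M^\Z .
\]
\end{lemma}
\emph{Proof.} Assume $\|F\|=1$, and let $S$ be the left shift. Apply Lemma \ref{lem:decode} to each $B(\cdot,y)$ to obtain $\tilde B_y=\sum_j\tilde B_{y,j}$. Define
\[
b_{t,j}(w,y)=\tilde B_{y,j}(S^tw)-\one\{y=w_t\}\sum_{y'}\tilde B_{y',j}(S^tw).
\]
These have zero sum over $y$, and $\sum_y|b_{t,j}|\le C\eta_1\theta^j$ with $C$ independent of $k_0$. Fix $\eta_1$ so that $C\eta_1\le\eta$ and $1+\eta_1\le\omega$, and then fix $k_0$ by Lemma \ref{lem:round}. Lemma \ref{lem:invert}, applied to a constant multiple of $(\tilde F_j)$, gives $G_l$ with $\sum_l\sK G_l=\tilde F$. Put
\[
p_l(x)=\sum_{y_{-l},\dots,y_l}G_l(y)\prod_{|t|\le l}P(x_t,y_t).
\]
The bounds on the degree and the supremum are immediate.

Fix $x\in M^\Z$ and draw $w_t\sim W(x_t,\cdot)$ independently, so that $w$ codes $x$. The random kernels $K_t'(y)=\one\{y=w_t\}+B(x_t,y)$ are independent, with means $P(x_t,y)$. Therefore
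\[
p_l(x)=\E\sum_yG_l(y)\prod_{|t|\le l}K_t'(y_t).
\]
Since $\sum_yB(x_t,y)=0$, Lemma \ref{lem:decode} gives $\sum_y|K_t(w,y)-K_t'(y)|\le2A\eta_1D(S^tx)$. Both kernels have absolute sum at most $\omega$. Replacing one factor at a time yields
\[
|p_l(x)-\E(\sK G_l)(w)|\le C\vartheta^l\sum_{|t|\le l}D(S^tx).
\]
Sum over $l$ and use $|\tilde F(w)-F(x_0)|\le AD(x)$. The total error is at most $C\sum_t\vartheta^{|t|}D(S^tx)$. This is at most $C\sum_t\vartheta^{|t|}e_t(x)$ because $\theta<\vartheta$. \eop

\medskip
We can now prove the theorem. The H\"older ball is totally bounded in $C^1(Q)$, where polynomials are dense. So for each $\varepsilon>0$ there is a degree $k_1$ such that every $g\in\cF$ admits a polynomial map $g^\circ$ of that degree with $\|g_i-g_i^\circ\|\le\varepsilon$ for all coordinates $i$. Apply Lemma \ref{lem:jackson} to these differences, collect the polynomials into vectors $p_l$, and define
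\[
R^g(x_{-m},\dots,x_m)=x_1-g^\circ(x_0)-\sum_{l\le m}p_l(x).
\]
This map is bounded by $C$ and has degree at most $k=\max(k_0,k_1)$ in each variable. If $\varepsilon$ is a small enough constant, then
\[
\big|R^g(x_{t-m},\dots,x_{t+m})-(x_{t+1}-g(x_t))\big|\le\vartheta^m+\sum_j\gamma_je_{t+j}(x),
\]
where $\gamma_j=C\varepsilon\vartheta^{|j|}$ and $\sum_j\gamma_j\le1/2$. Take root mean squares over $t\in I$. By Young's inequality the defects with index in $I$ contribute at most $\cL_I(g)^{1/2}/2$. The other defects contribute at most $C\vartheta^{\mathrm{dist}(t,I^c)}$ at time $t$, hence at most $C|I|^{-1/2}$ in root mean square. \eop

\subsection{Proof of Theorem \ref{thm:upper}}
\emph{Mean and variance.} Each unfrozen scalar argument in \eqref{eq:corr} is a true coordinate plus $\sigma\zeta$, where the variables $\zeta=\epsilon+\mathrm iZ$ are independent. By rotation invariance $\E\zeta^j=0$ for $j\ge1$. Hence the real random variable $\hat\ell_t(g)$ has mean $|R^g(x_{t-m},\dots,x_{t+m})|^2$.

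Let $p$ be a univariate polynomial of degree at most $2k$, with complex coefficients. Markov's inequality $\sup|p'|\le4k^2\sup|p|$ on $[-1,1]$ and Taylor's formula give
\[
|p(x+v)|\le(1+4k^2|v|)^{2k}\sup_{[-1,1]}|p|\qquad(x\in[-1,1],\ v\in\mathbb C).
\]
Apply this to $p^g$, one variable at a time, and use Jensen's inequality:
\[
\E\hat\ell_t(g)^2\le C\{\E(1+4k^2\sigma|\zeta|)^{4k}\}^{d(2m+1)}\le C(1+C\sigma)^{4kd(2m+1)}.
\]
We have $1+C\sigma\le(1+\sigma)^C$ for $C\ge1$, and $m\le C\log(1/\kappa)$. So $\E\hat\ell_t(g)^2\le V$ for suitable $b$ and $C_1$.

\emph{Concentration.} Clipping changes each mean by at most $V/\Lambda=\kappa^2/40$. Split a window into its $2m+1$ residue classes modulo $2m+1$. Each class consists of at least $n/(3m)$ independent terms. By Bernstein's inequality, its average is within $\kappa^2/40$ of its mean except with probability $2\exp\{-cn\kappa^4/(mV)\}$. Take a union bound over the classes, the times and $\mathcal G$. By \eqref{eq:window}, with probability at least $1-1/T$,
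\[
\Big|\hat\cL_{I(t)}(g)-\frac1{2n}\sum_{s\in I(t)}|R^g(x_{s-m},\dots,x_{s+m})|^2\Big|\le\frac{\kappa^2}{20}\quad\text{for all $t$ and $g\in\mathcal G$.}
\]

\emph{Conclusion.} Work on this event. The last two error terms in Theorem \ref{thm:poly} sum to at most $\kappa/20$. Consequently
\begin{align}
\cL_{I(t)}(g)\le(\kappa/20)^2&\ \Longrightarrow\ \hat\cL_{I(t)}(g)\le(\kappa/8)^2+\kappa^2/20<\kappa^2/10,\label{eq:small}\\
\cL_{I(t)}(g)\ge\kappa^2&\ \Longrightarrow\ \hat\cL_{I(t)}(g)\ge(0.45\kappa)^2-\kappa^2/20>\kappa^2/10.\label{eq:large}
\end{align}
If $t$ is at distance at least $n$ from every change point, then \eqref{eq:small} applies to an element of the net, so $E(t)<\kappa^2/10$. Together with \eqref{eq:large} this proves (ii).

By \eqref{eq:large} and Assumption \ref{as:signal}, $E(\tau_j)>\kappa^2/10$ for each change point. The first alarm therefore lies in $(\tau_1-n,\tau_1]$. The scan resumes in $(\tau_1+n,\tau_1+2n]$, which is out of range of $\tau_1$ and not beyond $\tau_2$. Induction gives (i). \eop

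\subsection{Proof of Theorems \ref{thm:lower} and \ref{thm:lags}}
The upper bound follows from Theorem \ref{thm:upper} with $T=2n$. For the lower bounds we use random initial states. It suffices to show that the two resulting laws of the data are $o(1)$ apart in total variation, and that Assumption \ref{as:signal} holds with probability tending to one under the alternative.

\emph{A family of hyperbolic maps.} Fix a smooth $\varphi$ with $\varphi(a)=4a-2\,\mathrm{sign}(a)$ for $|a|\ge1/8$, and with $|\varphi'|\ge2$ wherever $|\varphi|\le5/4$. Write $a$ for the first coordinate of $x$, and let
\[
g_\pm(x)=(\varphi(a),\pm\psi(a),0,\dots,0),
\]
where $|\psi|\le1$ and the H\"older norm of $\psi$ is bounded in terms of $\beta$.

To check \eqref{eq:hyp}, put $\bar e_t=e_t(x)+e_t(x')$. For small $\delta$ and $|t|\le m$,
\[
|a_t-a_t'|\le\tfrac12(|a_{t+1}-a_{t+1}'|+\bar e_t).
\]
This is trivial if $\bar e_t>1/8$ and $\delta\le1/16$. Otherwise $|\varphi(a_t)|\le9/8$, so $|\varphi'|\ge2$ between $a_t$ and $a_t'$. Iteration bounds $|a_0-a_0'|$ and $|a_{-1}-a_{-1}'|$ as in \eqref{eq:hyp}, with $\theta=1/2$, when $m\ge1$. The other coordinates of $x_0-x_0'$ are at most $\mathrm{Lip}(\psi)|a_{-1}-a_{-1}'|+\bar e_{-1}$. The case $m=0$ is trivial. So $g_\pm\in\cF$.

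Let $\varsigma_t\in\{\pm1\}$ indicate the map used at time $t$, with $\varsigma_0=\varsigma_1$. Under the null $\varsigma_t=-1$ throughout. Under the alternative the sign switches after time $n$. Any signs $(w_t)_{t\ge0}$ give a trajectory
\[
a_t=\frac12\sum_{j\ge0}4^{-j}w_{t+j},\qquad x_t=(a_t,\varsigma_{t-1}\psi(a_{t-1}),0,\dots,0).
\]
Write $(a_1,\dots,a_{T+1})=\Phi w$. The matrix $\Phi$ has $\ell^2$ operator norm at most one. The noisy first coordinates can therefore be generated by applying $\Phi$ to $w+\sigma\epsilon'$, with $\epsilon'$ standard Gaussian, and adding independent $N(0,\sigma^2(I-\Phi\Phi^\top))$ noise. So it suffices to treat the more informative experiment in which each $w_t$, and each $\varsigma_t\psi(a_t)$ with $0\le t\le T$, is observed with independent $N(0,\sigma^2)$ noise.

\emph{The exponent $4$.} Take $\psi=1$ on $[-1,-1/4]$ and $\psi=0$ on $[1/4,1]$, so that $\psi(a_t)=\one\{w_t=-1\}$. Let the $w_t$ be independent and equal to $-1$ with probability $\varpi=4\kappa^2$. The observed pairs are independent over $t$. Each has $\chi^2$-divergence at most $\varpi^2e^{5/\sigma^2}$ from $N((1,0),\sigma^2I_2)$. The observations of $w_t$ with $t>T$ are independent of these and do not depend on $\varsigma$. So the total variation distance tends to zero for $n=\lfloor\kappa^{-4}/\log(1/\kappa)\rfloor$.

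Fix a large integer $l$. If $w_t=-1$ and $w_{t-1}=w_{t+1}=\dots=w_{t+l}=1$, then $x_t$ is within $4^{-l}$ of $x^*=(-1/3,0,\dots,0)$. By Chebyshev's inequality, with probability tending to one this pattern has frequency at least $\varpi/2$ in both halves. Apply \eqref{eq:overlap} with $\nu$ the mass $\varpi/2$ at $x^*$ and $\varepsilon=\varpi4^{-l}$. The signal is at least $\varpi/2-C\varpi4^{-l}\ge\kappa^2$.

\emph{The exponent $c\log(1+\sigma)$.} In view of the previous case, we may assume that $\sigma$ exceeds a large constant. From now on let $m=\lfloor\log(1/\kappa)/(\beta\log4)\rfloor$.

The ring $\mathbb F_2[z]/(z^m)$ has $2^{m-1}$ units, namely the polynomials with constant term one. At most $2^{0.47m}$ of them have weight (number of nonzero coefficients) at most $m/10$. For large $m$ some unit $h(z)=\sum_{j<m}h_jz^j$ is therefore not a quotient of two such units. Thus
\begin{equation}\label{eq:code}
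\text{for every unit $u$, either $u$ or $uh$ has weight greater than $m/10$.}
\end{equation}
Let the $w_t$ be independent fair signs, and put $\Psi_t=\prod_{j:\,h_j=1}w_{t+j}$. The $2^m$ choices of $(w_t,\dots,w_{t+m-1})$ confine $a_t$ to intervals that are at least $4^{-m}$ apart. A sum of disjoint smooth bumps therefore gives a function $\psi$ with $\psi(a_t)=2\kappa\Psi_t$. Its H\"older norm is at most $C_\beta\kappa4^{\beta m}\le C_\beta$.

An observation of $\alpha\xi+\sigma\epsilon$, where $\xi$ is a sign, can be generated as follows. With a probability not exceeding $\alpha/\sigma$, independently of $\xi$, the sign is \emph{revealed} and used. Otherwise the observation is drawn from the normalized minimum of the two Gaussian densities. Hence the data are a randomized function of the revealed signs $w_t$ and $\varsigma_t\Psi_t$ and their positions. Each sign is revealed independently with probability at most $1/\sigma$.

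Condition on the revealed positions. Suppose that no nonempty product of revealed $\Psi_t$ is identically equal to a product of revealed $w_t$. Then the revealed signs are independent and fair, so their law does not depend on $\varsigma$.

Suppose instead that such a product exists, over an index set $U$ with smallest element $t_0$. Put $u=\sum_{t\in U}z^{t-t_0}$ modulo $z^m$, which is a unit. The nonzero coefficients of $uh$ mark those $w_t$, $t_0\le t<t_0+m$, that occur in the product. By \eqref{eq:code}, more than $m/10$ of the $\Psi_t$ or more than $m/10$ of the $w_t$ in this range are revealed. For $\sigma\ge2^{20}$, a union bound shows that this has probability at most
\[
2(T+1)2^m\sigma^{-m/10}\le2(T+1)\sigma^{-m/20}.
\]
This bounds the total variation distance between the data laws for any two sequences $\varsigma$. It tends to zero for $n=\lfloor\sigma^{m/40}\rfloor$, and $\log n/\log(1/\kappa)\to\log\sigma/(40\beta\log4)$.

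It remains to check the signal. Since $h_0=1$, the sign $\Psi_{t-1}$ is fair and independent of $a_t$. So $x_t$ has a law $\nu$ that depends on neither $t$ nor $\varsigma$, and $|g_+-g_-|=4\kappa$ on its support. Let $l$ be the smallest integer with $4^{-l}\le\kappa^3$. Partition the support by the first $l$ digits of $a$ and the sign of the second coordinate. There are $O(\kappa^{-3/2})$ cells, of diameter $O(\kappa^3)$, and the sequence of visited cells is $l$-dependent. The expected $\ell^1$ error of the cell frequencies in either half is therefore $O((l\kappa^{-3/2}/n)^{1/2})$. For large $\sigma$ we have $n\ge\kappa^{-6}$, and this error is $o(\kappa^2)$. By \eqref{eq:overlap}, the signal is at least $4\kappa^2-o_P(\kappa^2)$. This proves Theorem \ref{thm:lower}.

\emph{Few lags.} Use the last construction with arbitrary $\sigma>0$ and $q\le m/20$. The observations $Y_1,\dots,Y_q$ involve only $a_1,\dots,a_q$ and $\Psi_0,\dots,\Psi_{q-1}$. Put $\alpha_i=2^{-\max(i-q,0)}$. The vector $(a_1,\dots,a_q)$ is a linear image of $(\alpha_iw_i)_{i\ge1}$. Its coefficients are at most $2^{-(i-t)-1}$ for $i\ge t$ and vanish otherwise, so the operator norm is at most one. As before, we may assume that $w_i$ is revealed with probability at most $\alpha_i/\sigma$, and that $w_0$ is never revealed.

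Any relation now has $|U|\le q$. By \eqref{eq:code} it requires at least $s=\lceil m/20\rceil$ revealed signs $w_i$ with $i>q$. This has probability at most
\[
\sigma^{-s}\sum_{1\le j_1<\dots<j_s}2^{-j_1-\dots-j_s}\le\sigma^{-s}2^{-s(s-1)/2},
\]
which proves Theorem \ref{thm:lags}. \eop

\subsection{Proof of Theorem \ref{thm:nonhyp}}
We build a smooth map that simulates regression with independent noisy inputs. Write the first three coordinates as $(\zeta,s)\in\mathbb C\times\R$, and send the others to zero. With $T=2n$, put $q=\lceil\beta\log_2T\rceil$, $k=\lceil2\log T\rceil$ and $\alpha=k^{-\beta}$. Let $\chi(\zeta)$ be smooth, equal to $0$ for $|\zeta|\le0.6$ and to $1$ for $|\zeta|\ge0.9$. Define
\[
g_\pm(\zeta,s)=\Big(2(1-\chi)\zeta+2^{-q}\chi\,(\zeta/|\zeta|)^T,\ \pm\alpha\chi\cos(k\arg\zeta)\Big).
\]
The H\"older norms are bounded in terms of $\beta$ and $d$, because $2^{-q}T^\beta\le1$ and $\alpha k^\beta=1$.

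Start at $(2^{-q}e^{\mathrm iU_1},0)$ with $U_1$ uniform, and choose the signs $\varsigma_t$ as before. In its $j$th cycle, $\zeta$ runs through $2^{-q}e^{\mathrm iU_j},\dots,e^{\mathrm iU_j}$. At the next step the coordinate $s$ equals $\pm\alpha\cos(kU_j)$, and a new cycle starts with $U_{j+1}=TU_j$ modulo $2\pi$.

The leading base-$T$ digits of the $U_j/(2\pi)$ are independent and uniform. So there are independent uniform angles $U_j'$ with $|U_j-U_j'|\le2\pi/T$. Replacing $U_j$ by $U_j'$ moves each state by at most $C/T$. This changes the law of the data by at most $C/(\sigma\sqrt T)$ in total variation.

After the replacement, condition on the observations of $\zeta$, whose law does not depend on $\varsigma$. The $U_j'$ are then independent, with densities proportional to
\[
\exp\{\varrho_j(1+\cos(u-\phi_j))\}=\sum_{l\ge0}\frac{\varrho_j^l}{l!}(1+\cos(u-\phi_j))^l .
\]
Here $\varrho_j$ is the length of a Gaussian vector whose mean and covariance are bounded in terms of $\sigma$. The series represents each density as a mixture. Under a component with $l<k$, the angle $kU_j'$ is uniform modulo $2\pi$, so $\cos(kU_j')$ is symmetric and the sign $\varsigma_t$ has no effect. The other components have total weight at most $\sum_{l\ge k}(2\varrho_j)^l/l!\le e^{-k}e^{2e\varrho_j}$. The null and alternative laws are thus within $C_\sigma(Te^{-k}+T^{-1/2})=o(1)$ of each other.

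Each half of the record contains about $n/(q+1)$ states of the form $(e^{\mathrm iU_j},0)$. Let $\nu$ be the uniform measure of mass $1/(2q+2)$ on this circle. By the coupling with the $U_j'$ and the Dvoretzky--Kiefer--Wolfowitz inequality, \eqref{eq:overlap} applies with $\varepsilon=n^{-1/3}$, with probability tending to one. The signal is then at least
\[
\frac{\alpha^2}{4q+4}-Cn^{-1/3}\ge c(\log n)^{-2\beta-1}.
\]
This exceeds $\kappa^2$ for $n=\lceil\exp\{c'\kappa^{-2/(2\beta+1)}\}\rceil$ and small $c'$. \eop

\section{Supplement}
\subsection{$\beta$-H\"older smoothness}
Let $s$ be the largest integer strictly below $\beta$. The $\beta$-H\"older norm is the sum of the supremum norms of all partial derivatives of order at most $s$ and the $(\beta-s)$-H\"older seminorms of those of order $s$. On $Q$, a ball for this norm has $\varepsilon$-entropy $O(\varepsilon^{-d/\beta})$ in the supremum norm \cite{KT}. For $\beta>1$ it is totally bounded in $C^1(Q)$, by the Arzel\`a--Ascoli theorem.

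\subsection{Hyperbolic sets}\label{sec:hypsets}
Let $g$ be $C^1$, and let $\Omega\subset Q$ be compact with $g(\Omega)\subset\Omega$. Call $\Omega$ \emph{hyperbolic} if there are a continuous splitting $\R^d=E^s_z\oplus E^u_z$ over $z\in\Omega$, continuously varying norms, and $\lambda<1$ with the following property. The derivative $Dg(z)$ maps $E_z^s$ into $E^s_{g(z)}$, multiplying lengths by at most $\lambda$, and maps $E^u_z$ into $E^u_{g(z)}$, multiplying lengths by at least $1/\lambda$. This is the usual definition in adapted norms \cite{KH}. A system on a smooth submanifold is included by composing with the normal projection, which makes the normal directions stable. The next lemma is a standard fact, proved here in the form we need.

\begin{lemma}\label{lem:hyp}
If $\Omega$ is hyperbolic, there are $A,\theta,\delta$ such that \eqref{eq:hyp} holds on $Q^\Z$, with $e_t(x)$ replaced by $e_t(x)+\one\{\mathrm{dist}(x_t,\Omega)>\delta\}$. The same constants serve for all maps sufficiently $C^1$-close to $g$.
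\end{lemma}
\emph{Proof.} Constants here depend on $g$ and $\Omega$. Put $v_t=x_t'-x_t$, and let $\bar e_t$ be the sum of the modified defects of $x$ and $x'$. Let $z_t\in\Omega$ be nearest to $x_t$. Let $\Delta_t$ be the larger of the norms of the stable and unstable parts of $v_t$ at $z_t$, so that $\Delta_t\asymp|v_t|$. We claim that, for $\theta=(1+\lambda)/2$, small $\delta$ and $|t|<m$,
\[
\Delta_t\le\theta\max(\Delta_{t-1},\Delta_{t+1})+C(\bar e_{t-1}+\bar e_t+\bar e_{t+1}).
\]
If one of the three defects exceeds $\delta$, this follows from $\Delta_t\le C\delta$. Otherwise, for $i\in\{t-1,t\}$, we have $|g(z_i)-z_{i+1}|\le C\delta$ and
\[
|v_{i+1}-Dg(z_i)v_i|\le o(1)|v_i|+\bar e_i,
\]
where $o(1)$ refers to $\delta\to0$. This remains true if the defects are those of a map within $\delta$ of $g$ in $C^1$. By uniform continuity of the splitting and the norms, the stable part of $v_t$ is at most $(\lambda+o(1))\Delta_{t-1}+C\bar e_{t-1}$. The unstable part is at most $(\lambda+o(1))\Delta_{t+1}+o(1)\Delta_t+C\bar e_t$. This proves the claim. Iterating it $m$ times gives
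\[
\Delta_0\le C\theta^m+C\sum_{i<m}\theta^i\sum_{|t|\le i+1}\bar e_t\le C\theta^m+C\sum_t\theta^{|t|}\bar e_t .
\]
\eop

Assumption \ref{as:hyp} therefore holds whenever $M$ lies within $\delta$ of $\Omega$. If the position of $\Omega$ is unknown, add a dummy coordinate, observed as pure noise, and take $M=Q\times\{0\}$. Replace $g$ by $(g,\chi)$, where $\chi$ is smooth, vanishes within $\delta/2$ of $\Omega$, and equals one at distance greater than $\delta$. Trajectories within $\delta/2$ of $\Omega$ are unchanged. The defect of $(g,\chi)$ is at least half the modified defect in Lemma \ref{lem:hyp}. So Assumption \ref{as:hyp} holds on a set $M$ that does not depend on the system.

\end{document}
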